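# EXACT STEPSIZE CONDITIONS FOR PROXSGD UNDER REGULARIZATION, CONSTRAINTS AND ADAPTIVE GAINS

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxSGD (Yang et al., 2020) minimizes a smooth nonconvex loss plus a convex regularizer over a convex set. It uses a weight stepsize $\epsilon_t$, a momentum stepsize $\rho_t$ and a freely chosen quadratic gain (preconditioner). Its convergence theorem requires square-summable stepsizes with $\epsilon_t/\rho_t\to0$. We determine which stepsizes guarantee stationary limit points. For $L$-smooth losses, bounded diagonal gains no smaller than $\underline\tau$, and regular schedules such as power laws, the guarantee holds if and only if $\sum\epsilon_t=\infty$, $\sum\epsilon_t\rho_t<\infty$ and $\lim\epsilon_t/\rho_t\le\underline\tau/L$. For matrix gains with eigenvalues in $[\underline\tau,\bar\tau]$, the exact threshold for the ratio is $L^{-1}(\underline\tau^{-1/2}-\bar\tau^{-1/2})^{-2}$.

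## 1 Introduction

Regularized and constrained training leads to the problem

$$\underset{x\in\mathbb X\subseteq\mathbb R^n}{\text{minimize}}\quad U(x)\triangleq f(x)+r(x),\tag{1}$$

where $f$ is a smooth nonconvex loss, typically an average over training examples, and $r$ and $\mathbb X$ are convex. ProxSGD averages stochastic gradients with stepsize $\rho_t$, solves a proximal subproblem with a quadratic gain, and moves towards its solution with stepsize $\epsilon_t$. Theorem 1 of Yang et al. (2020) assumes that $\mathbb X$ is compact and

$$\sum\epsilon_t=\sum\rho_t=\infty,\qquad \sum\epsilon_t^2<\infty,\qquad\sum\rho_t^2<\infty,\qquad \epsilon_t/\rho_t\to0.\tag{2}$$

It states that, with probability (w.p.) 1, the momentum tracks the gradient and all limit points are stationary. The proof builds on Ruszczyński (1980) and is written for a constant scalar gain. The experiments use adaptive gains and $\epsilon_t,\rho_t$ of order $t^{-1/2}$, which (2) excludes.

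For a constant gain, the ratio $\epsilon_t/\rho_t$ need not vanish. Ghadimi et al. (2020) show this by adding the optimal value of the subproblem to the Lyapunov function. Ruszczyński (2020) treats nonsmooth losses under a Sard condition, and Gao et al. (2024) give complexity bounds for composite problems.

For arbitrary gains in $[\underline\tau,\bar\tau]$, the analyses we know need a small ratio. Guo et al. (2021) bound the expected average squared gradient for unconstrained problems when $\epsilon_t/\rho_t\le(\underline\tau/2L)\sqrt{\underline\tau/\bar\tau}$. Huang et al. (2021) allow constraints and matrix gains, again for a sufficiently small ratio. The proximal bound of Zhu & Huang (2026) retains a noise floor. These results do not locate the point at which convergence is lost.

We show that, for regular schedules and bounded diagonal gains, the stationarity guarantee is *equivalent* to

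$$\sum\epsilon_t=\infty,\qquad\sum\epsilon_t\rho_t<\infty,\qquad\lim\epsilon_t/\rho_t\le\underline\tau/L.\tag{3}$$

If the upper bound $\bar\tau$ is prescribed, convergence extends to every limiting ratio below

$$\kappa^\star\triangleq\frac{1}{L\,(\underline\tau^{-1/2}-\bar\tau^{-1/2})^2}\in(\underline\tau/L,\infty],\tag{4}$$

and this constant is optimal for matrix gains. It is infinite for a constant scalar gain and decreases to $\underline\tau/L$ as $\bar\tau\to\infty$. For $\bar\tau=4\underline\tau$ it is sixteen times the ratio allowed by Guo et al. (2021).

Our Lyapunov function modifies that of Ghadimi et al. (2020): it evaluates the subproblem at a fixed reference gain and an *extrapolated* momentum. Treating the gain as a sector-bounded uncertainty is the idea behind the circle criterion (Zames, 1966; see Lessard et al., 2016, for such methods in optimization).

## 2 Stepsize conditions for the ProxSGD algorithm

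**Background and setup.** The following assumptions hold throughout.

- $\mathbb X$ is closed and convex, $f$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathbb X$.
- $r$ is proper, convex and lower semicontinuous, and $U$ is bounded below on $\mathbb X$.
- The stochastic gradient is $g_t=\nabla f(x_t)+\xi_t$, where $\xi_t$ has zero mean given the past and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

Let $h$ equal $r$ on $\mathbb X$ and $+\infty$ elsewhere. A point $x\in\mathbb X$ is stationary if $-\nabla f(x)\in\partial h(x)$. Equivalently, it is a zero of the $(2+L)$-Lipschitz residual

$$R(x)\triangleq\|x-\operatorname{prox}_h(x-\nabla f(x))\|.$$

The letters $c,C$ denote positive constants that do not depend on time and may change between occurrences.

**The algorithm.** Take $x_0\in\operatorname{dom}h$, $v_{-1}=0$ and deterministic stepsizes $\epsilon_t,\rho_t\in(0,1]$. ProxSGD iterates

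$$v_t=(1-\rho_t)v_{t-1}+\rho_tg_t,\tag{5}$$

$$\hat x_t=\underset{x}{\operatorname{argmin}}\Big\{\langle v_t,x-x_t\rangle+\tfrac12(x-x_t)^TD_t(x-x_t)+h(x)\Big\},\tag{6}$$

$$x_{t+1}=x_t+\epsilon_t(\hat x_t-x_t).\tag{7}$$

The gain $D_t$ is a symmetric matrix, diagonal in the original method. It may depend on the whole history, including $g_t$. We require only

$$\underline\tau I\preceq D_t\preceq\bar\tau I,\qquad0<\underline\tau\le\bar\tau<\infty.\tag{8}$$

Yang et al. (2020) mention only the lower bound. Some upper restriction is needed in their theorem too, because rapidly growing gains stall the iterates. The ADAM gain satisfies (8) when the stochastic gradients are bounded.

**Momentum and convergence.** Put $\kappa_t=\epsilon_t/\rho_t$. Let $\pi_{i,t}=\rho_i\prod_{i<l\le t}(1-\rho_l)$ for $i\le t$, and $\pi_{i,t}=0$ for $i>t$. Then $v_t=\bar g_t+\bar\xi_t$, where

$$\bar g_t=\sum_i\pi_{i,t}\nabla f(x_i),\qquad\bar\xi_t=\sum_i\pi_{i,t}\xi_i,\qquad\mathbb E\|\bar\xi_t\|^2\le\sigma^2\nu_t,\quad\nu_t\triangleq\sum_i\pi_{i,t}^2.\tag{9}$$

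**Theorem 1.** *Let $\epsilon_t\to0$ and $\sum\epsilon_t=\infty$. Assume one of the following:*

$$\text{(R1)}\quad\limsup\kappa_t<\underline\tau/L,\qquad\qquad\text{(R2)}\quad\kappa_t\to\kappa\in(0,\kappa^\star).$$

*(i) If $\sum\epsilon_t\nu_t<\infty$, then $R(x_t)\to0$ w.p.1, so all limit points are stationary. This hypothesis holds when $\sum\rho_t^2<\infty$, and in that case also $v_t-\nabla f(x_t)\to0$ w.p.1.*

*(ii) Suppose instead that $\mathbb X$ is compact, $r$ is finite and continuous on $\mathbb X$, the noise is uniformly bounded, and $\nu_t\log t\to0$. If the set of values of $U$ at stationary points has empty interior, then $R(x_t)\to0$ and $v_t-\nabla f(x_t)\to0$ w.p.1.*

The proof is in Appendix A. Part (i) contains the case (2).

**Necessity.** A positive sequence $s_t$ is regularly varying with index $-a$ if $s_{\lfloor\lambda t\rfloor}/s_t\to\lambda^{-a}$ for every $\lambda>0$. Such a sequence satisfies $s_t=t^{-a+o(1)}$, and $s_i\asymp s_t$ uniformly for $t/8\le i\le t$ (Bingham et al., 1987, Chapter 1).

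Call a schedule *regular* if

- $\epsilon_t$ and $\rho_t$ are regularly varying with indices $-a<0$ and $-b\le0$;
- $\rho_t$ is eventually nonincreasing and $\kappa_t$ is eventually monotone.

This includes power laws with logarithmic factors, as well as constant $\rho_t$. The next lemma is proved in Appendix B.

**Lemma 1.** *For a regular schedule with $b<1$, we have $\nu_t\asymp\rho_t$ and $\sum_i\pi_{i,t}\sqrt{\rho_i}\le C\sqrt{\rho_t}$. For large $t$, also $\sum_{i<t/2}\pi_{i,t}\le\exp(-t^c)$.*

**Theorem 2.** *Fix $L,\underline\tau>0$ and a regular schedule, and let $\kappa=\lim\kappa_t\in[0,\infty]$. Say that the schedule is safe for a class of gains if, for every problem as above and every gain sequence in the class, all limit points of $\{x_t\}$ are stationary w.p.1.*

*(i) The schedule is safe for diagonal gains satisfying (8) with some finite $\bar\tau$ if and only if (3) holds.*

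*(ii) Fix also $\bar\tau>\underline\tau$, and suppose $\kappa\notin\{\kappa^\star,\infty\}$. The schedule is safe for all symmetric gains satisfying (8) if and only if $\sum\epsilon_t=\infty$, $\sum\epsilon_t\rho_t<\infty$ and $\kappa<\kappa^\star$.*

*Necessity already holds for uniformly sampled finite sums with compact $\mathbb X$ and $r=0$.*

*Proof.* For sufficiency, (R1) holds if $\kappa=0$ and (R2) holds otherwise. If $b<1$, Lemma 1 gives $\sum\epsilon_t\nu_t<\infty$. If $b\ge1$, then $\sum\rho_t^2<\infty$. Theorem 1(i) applies in both cases.

For necessity, first let $\sum\epsilon_t<\infty$. Take $f(x)=x$ on $[-B,B]$, with exact gradients, $x_0=0$ and $B>\sum\epsilon_t/\underline\tau$. The iterates converge to an interior point, which is not stationary.

Now let $\sum\epsilon_t=\infty$. If the condition on $\kappa$ fails, then $\rho_t=\epsilon_t/\kappa_t\to0$ and Proposition 1 below applies. In the remaining case $\kappa<\infty$ and $\sum\epsilon_t\rho_t=\infty$, and Proposition 2 applies. □

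Consider, for example, $\epsilon_t=\epsilon_*(t+t_0)^{-a}$ and $\rho_t=\rho_*(t+t_0)^{-b}$ with $a>0$. Condition (2) reads $1/2<b<a\le1$. The exact condition (3) reads

$$1-b<a\le1,\qquad\text{and either } b<a,\ \text{ or }\ b=a\text{ and }L\epsilon_*\le\underline\tau\rho_*.$$

Thus the momentum exponent $b$ can be arbitrarily small, although the noise has only two moments.

The exponents $a=b=1/2$ used in the experiments of Yang et al. (2020) are unsafe for every choice of constants. For them the outcome depends on the objective. If $f+h$ is definable in an o-minimal structure, for instance semialgebraic, it has finitely many stationary values (Bolte et al., 2007). For such finite sums, with compact $\mathbb X$ and continuous $r$, Theorem 1(ii) gives convergence when $\epsilon_*/\rho_*<\kappa^\star$. Proposition 1 shows that this threshold is sharp there too.

## 3 Nonconvergent examples

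In this section $\underline\tau<\bar\tau$, and we write $[1/\bar\tau,1/\underline\tau]=[\mu_0-\mu_1,\mu_0+\mu_1]$.

### 3.1 Large stepsize ratio: a quadratic loss without noise

A varying gain can feed energy into the oscillations of the momentum. Banman et al. (2022) study a related resonance caused by varying data.

**Proposition 1.** *Let $\sum\epsilon_t=\infty$, $\rho_t\to0$ and $\kappa_t\to\kappa$. Take $f(x)=\frac L2\|x\|^2$, $r=0$ and exact gradients. In each case below, some initial point and deterministic gain sequence produce a nonstationary limit point.*

*(a) $\kappa^\star<\kappa<\infty$. Here $\mathbb X$ is the unit disc in $\mathbb R^2$ and the gains satisfy (8).*

*(b) $\underline\tau/L<\kappa<\infty$. Here $\mathbb X$ is a suitable two-dimensional disc in some $\mathbb R^n$, and the gains are diagonal, bounded and at least $\underline\tau I$.*

*(c) $\kappa=\infty$ and $\kappa_t$ is eventually nondecreasing. Here $\mathbb X=[-1,1]$ and $\bar\tau=200\underline\tau$.*

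*Proof.* The origin is the only stationary point. For (a) and (c), suppose to the contrary that $x_t\to0$ on every run.

*A common reduction.* Every run then has $v_t\to0$. This is clear if $\sum\rho_t=\infty$. Otherwise $v_t$ has a limit $v_\infty$. Compare $\hat x_t$ in (6) with $x_t-\eta v_t$ for a small fixed $\eta>0$. This gives $\langle v_t,\hat x_t-x_t\rangle\le-\eta\|v_t\|^2/2$ for large $t$. If $v_\infty\ne0$, it follows that $\langle v_\infty,x_t\rangle\to-\infty$, which is impossible.

Fix a large $T$, with $\rho_t<1$ for $t\ge T$. Choose $x_0\ne0$ so small that the constraint is inactive up to time $T$. At each of these steps, one of the gains $\underline\tau I,\bar\tau I$ keeps $x_{t+1}\ne0$. After time $T$, the state $(x_t,v_{t-1})$ never vanishes, because $(x_{t+1},v_t)=0$ forces $(x_t,v_{t-1})=0$.

This run can be extended to a time $s\ge T$ such that *every* continuation satisfies $\|x_t\|+\|v_t\|/\underline\tau<1$ for all $t\ge s$. Otherwise repeated extensions would give a run with $(x_t,v_t)\not\to0$. All continuations from this nonzero state are therefore bounded and obey

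$$x_{t+1}=x_t-\epsilon_tD_t^{-1}v_t,\qquad t\ge s.\tag{10}$$

*(a)* Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbb D=\{\gamma:|\gamma-\mu_0|<\mu_1\}$. For $\gamma\in\mathbb D$ and $v\neq0$, the real-linear map

$$z\mapsto\mu_0z+(\gamma-\mu_0)(v/\bar v)\bar z$$

is symmetric, has eigenvalues $\mu_0\pm|\gamma-\mu_0|$, and sends $v$ to $\gamma v$. We may thus arrange $D_t^{-1}v_t=\gamma_tv_t$ for any $\gamma_t\in\mathbb D$.

Put $\alpha=L\kappa/\bar\tau$, $\beta=L\kappa/\underline\tau$ and $\omega=(\alpha\beta)^{1/4}$. Since $\kappa>\kappa^\star$,

$$(\omega^2-\alpha)(\omega^2-\beta)+\omega^2=\omega^2\big[1-(\sqrt\beta-\sqrt\alpha)^2\big]<0.$$

This says that $-\varpi(1+\varpi)/(L\kappa)\in\mathbb D$ for $\varpi=i\omega$. The same holds for a nearby nonreal $\varpi$ with $\operatorname{Re}\varpi>0$, and for its conjugate. For $T$ large, both choices give

$$\gamma_t\triangleq-\frac{\varpi(1+\varpi)}{L\kappa_t(1-\rho_t-\varpi\rho_t)}\in\mathbb D,\qquad t\ge T.$$

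Let $J_t=Lx_t+\varpi v_{t-1}$. At least one of the two choices has $J_s\ne0$. Substituting (5) and (10) yields

$$J_{t+1}=\frac{1-\rho_t}{1-\rho_t-\varpi\rho_t}\,J_t.$$

The multiplier is nonzero and has modulus $1+\rho_t\operatorname{Re}\varpi+O(\rho_t^2)$. Since $\sum\rho_t=\infty$, we get $|J_t|\to\infty$, contradicting boundedness.

*(b)* Choose $\underline\tau<\tau'<\tau''<\infty$ so that $\kappa$ exceeds the threshold (4) for $[\tau',\tau'']$. Take the gains $D_t$ from (a) for this interval. The matrices $D_t-\underline\tau I$ lie in a compact set of positive definite matrices.

The positive semidefinite $2\times2$ matrices of trace one form a disc, whose interior consists of the definite ones. With $b_j=(\cos(\pi j/n),\sin(\pi j/n))^T$, the matrices $b_jb_j^T$, $1\le j\le n$, are the vertices of an inscribed regular polygon. For one sufficiently large $n$ we can therefore write

$$D_t-\underline\tau I=\frac2n\sum_jc_{t,j}b_jb_j^T$$

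with bounded $c_{t,j}\ge0$. The matrix $E$ with rows $\sqrt{2/n}\,b_j^T$ satisfies $E^TE=I$ and $E^T\operatorname{diag}(\underline\tau+c_{t,j})E=D_t$. On the image of the unit disc under $E$, these diagonal gains generate $(Ex_t,Ev_t)$.

*(c)* Rescale so that $L=1$. Let $A$ be the supremum of $|x_t|$ over $t\ge s$ and all continuations. Then $0<A\le1$. We claim that, for $T$ large, all continuations satisfy

$$|v_t|\le\min(1,\underline\tau)A/8,\qquad\kappa_tv_t^2\le10\underline\tau A^2,\qquad t\ge s.\tag{11}$$

By symmetry suppose $V=v_t>0$. Use the gain $\underline\tau$ from time $t$ until the first $t'$ with $v_{t'}<V/2$. By (10),

$$2A\ge\frac{\kappa_tV}{2\underline\tau}\sum_{t\le i<t'}\rho_i.$$

Also $v_i+A\ge(1-\rho_i)(v_{i-1}+A)$ and $\rho_{t'}\le1/\kappa_t$. Hence

$$\frac{V}{2(V+A)}\le\sum_{t<i\le t'}\rho_i\le\frac{4\underline\tau A}{\kappa_tV}+\frac1{\kappa_t}.$$

With $\varrho=V/A$, this reads $\kappa_t\varrho^2\le2(1+\varrho)(4\underline\tau+\varrho)$. For large $\kappa_t$ it implies the first bound in (11), and then the second.

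Choose a continuation that reaches $|x_t|\ge7A/8$, say with $x_t>0$, and use the gain $\bar\tau$ from then on. Since the run tends to zero, there is a first $i_0\ge t$ with $v_{i_0}>0$. By (11), $x_{i_0+1}\ge3A/4$.

Let $i_1>i_0$ be the first index with $x_{i_1+1}\le A/2$. For $i_0<i\le i_1$ we have $v_i-v_{i-1}\ge\rho_iA/4$. So $v_i\le v_{i_1}$ on this range, and $\sum_{i_0<i\le i_1}\rho_i\le4v_{i_1}/A$. This gives the contradiction

$$\frac A4\le x_{i_0+1}-x_{i_1+1}\le\frac{4\kappa_{i_1}v_{i_1}^2}{\bar\tau A}\le\frac A5.\qquad\square$$

### 3.2 Nonsummable stepsize product: two training examples on a box

A gain correlated with the noise can bias the update, as observed by Reddi et al. (2018). We use a bias of order $\sqrt{\rho_t}$ to climb slopes of the same order, which gains height of order $\epsilon_t\rho_t$ per step.

The loss is built from a function with an interval of critical values. Such functions go back to Whitney (1935), and we use a Cantor-sum construction as in Grinberg (1985). Ríos-Zertuche (2020) studies failures of the Sard property for the subgradient method.

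**Proposition 2.** *Let the schedule be regular, with $\kappa<\infty$ and $\sum\epsilon_t\rho_t=\infty$. For any $L>0$ and $\underline\tau<\bar\tau$, there is a problem on a box in $\mathbb R^{12}$, with $r=0$, two training examples and batch size one, that has the following property. Some diagonal gains satisfying (8) produce a nonstationary limit point with probability at least $1/2$.*

The hypotheses imply $b\le a$ and $a+b\le1$, so Lemma 1 applies. Let $\varsigma_i$ be independent uniform signs, and put $N_t=\sum_i\pi_{i,t}\varsigma_i$. The next estimate is proved in Appendix B.

**Lemma 2.** *Under the hypotheses of Proposition 2, there is $c_1>0$ such that the variables*

$$Z_i^\pm=\epsilon_i\big(c_1\sqrt{\rho_i}-\mu_1|N_i|\pm\mu_0N_i\big)$$

*satisfy, w.p.1,*

$$K\triangleq\max_\pm\ \sup_{0\le s\le t}\ (t+1)^{a/3}\sum_{s\le i<t}Z_i^\pm<\infty.$$

*Proof of Proposition 2.* Choose $\sigma_0>0$ so that $\mathbb P(\sigma_0K\le1/3)\ge1/2$ and $\sigma_0(c_1+1/\underline\tau)\le1/2$.

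*The loss.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. On the middle-thirds Cantor set $\mathcal C$, define

$$\phi\Big(\sum_{i\ge1}2d_i3^{-i}\Big)=\sum_{i\ge1}d_i32^{-i},\qquad d_i\in\{0,1\}.$$

Then $|\phi(s)-\phi(s')|\le2|s-s'|^3$ on $\mathcal C$. Interpolate across each gap with a rescaled copy of $\chi$, and extend by constants outside $[0,1]$.

Off $\mathcal C$ we have $|\phi'|\le C\operatorname{dist}(\cdot,\mathcal C)^2$ and $|\phi''|\le C\operatorname{dist}(\cdot,\mathcal C)$. With the cubic bound, this shows that $\phi$ is $C^2$ and that $\phi'=\phi''=0$ on $\mathcal C$.

Set $G(u)=-2+4\sum_{j=1}^52^{j-1}\phi(u_j)$ for $u\in\mathbb R^5$. Expansion in base 32 shows that $G(\mathcal C^5)=[-2,2]$. Moreover $\|\nabla G(u)\|\le C\operatorname{dist}(u,\mathcal C^5)^2$.

Write $x=(q,z)$, with $q=(u,u',\vartheta)\in[-2,2]^{11}$ and $z\in[-1,1]$. Define

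$$F(q)=(1-\chi(\vartheta))G(u)+\chi(\vartheta)G(u'),\qquad f(q,z)=\eta\big(zF(q)-z^2/2\big).$$

The constant $\eta>0$ will be small, and in particular $\nabla f$ is $L$-Lipschitz on the box. The two sample losses are $f\pm\sigma_0\sum_jq_j$. Thus $v_{t,j}=\bar g_{t,j}+\sigma_0N_t$ for $j\le11$.

*A reference path.* Let $T_0=0$, and let $T_{k+1}$ be the first time with

$$\tfrac12\sigma_0c_1\sum_{T_k\le t<T_{k+1}}\epsilon_t\sqrt{\rho_t}\ge2.$$

Call $[T_k,T_{k+1})$ stage $k$, and put $\delta_k=\min_{T_k\le t\le T_{k+1}}\sqrt{\rho_t}$. For large $k$, stage $k+1$ contributes at most $C\delta_k$ to $\sum\epsilon_t\rho_t$. Hence $\sum\delta_k=\infty$. We can therefore choose levels $\ell_k$, with $\ell_0=-2$ and $|\ell_{k+1}-\ell_k|\le\delta_k$, that sweep monotonically up to $2$ and back to $-2$ infinitely often.

Define a deterministic path $q_t^\circ\in[0,1]^{11}$, starting at $0$. At the start of stage $k$ it has $\vartheta\in\{0,1\}$, so only one of the blocks $u,u'$ affects $F$. That block is at a point of $\mathcal C^5$ where $G=\ell_k$. The stage consists of two moves:

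1. Move the other block along a segment to a point of $\mathcal C^5$ where $G=\ell_{k+1}$.
2. Move $\vartheta$ to the opposite end of $[0,1]$.

The total length in the maximum norm is at most 2. The moves can thus be completed by time $T_{k+1}$ with

$$\|q_{t+1}^\circ-q_t^\circ\|_\infty\le\tfrac12\sigma_0c_1\epsilon_t\sqrt{\rho_t}.\tag{12}$$

During the stage, $F(q_t^\circ)$ passes monotonically from $\ell_k$ to $\ell_{k+1}$. Furthermore,

$$\|q-q_t^\circ\|_\infty\le\varrho\le1/3\quad\Longrightarrow\quad\|\nabla F(q)\|\le C(\sqrt{\rho_t}+\varrho^2).\tag{13}$$

Indeed, near the first move $\chi(\vartheta)\in\{0,1\}$ and $\chi'(\vartheta)=0$, so only the resting block contributes. Near the second move both blocks are within $\varrho$ of $\mathcal C^5$, and $|G(u')-G(u)|\le\delta_k+C\varrho^3$.

*The gains.* For $j\le11$, let the $j$-th gain be the smallest minimizer over $\tau\in[\underline\tau,\bar\tau]$ of

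$$|q_{t,j}-\epsilon_tv_{t,j}/\tau-q^\circ_{t+1,j}|.$$

Let the last gain be $\underline\tau$, and start at $x_0=0$. We claim that, on the event $\sigma_0K\le1/3$,

$$\|q_t-q_t^\circ\|_\infty\le\tfrac13(t+1)^{-a/3}\qquad\text{for all }t.\tag{14}$$

Suppose this holds up to time $t$. Since $2a/3>b/2$, (13) gives $\|\nabla_qf(x_i)\|\le C\eta\sqrt{\rho_i}$ for $i\le t$. By Lemma 1, a sufficiently small $\eta$, independent of $t$, ensures

$$|\bar g_{i,j}|/\underline\tau\le\tfrac12\sigma_0c_1\sqrt{\rho_i},\qquad i\le t,\ j\le11.\tag{15}$$

Then $|v_{i,j}|/\underline\tau\le1/2$ and $|q_{i,j}|\le4/3$, so the bounds on $q$ are inactive in (6).

Fix $j$ and put $E_i=q_{i,j}-q^\circ_{i,j}$. As the gain varies, the possible values of $E_{i+1}$ form an interval. By (12) and (15), its left end is at most $E_i+\sigma_0Z_i^-$ and its right end is at least $E_i-\sigma_0Z_i^+$. Our gain selects the point nearest zero, so

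$$\pm E_{i+1}\le\max\{0,\ \pm E_i+\sigma_0Z_i^\mp\}.$$

Iterating from $E_0=0$ gives $|E_{t+1}|\le\sigma_0K(t+2)^{-a/3}$. This proves (14).

*A nonstationary limit point.* On the same event, $F(q_t)-F(q_t^\circ)\to0$ and $z_{t+1}-z_t\to0$. Suppose all limit points are stationary. Stationarity in $z$ requires

$$z=F(q),\qquad\text{or}\qquad z=1\ge F(q),\qquad\text{or}\qquad z=-1\le F(q).$$

Hence $z_t\to1$ along the starts of the upward sweeps, and $z_t\to-1$ along their ends.

In each late upward sweep, let $t'\le t''$ be the first times at which $z\le1/2$ and $z\le-1/2$. Then $z_{t'}\to1/2$ and $z_{t''}\to-1/2$. Stationarity forces $F(q^\circ_{t'})\to1/2$ and $F(q^\circ_{t''})\to-1/2$. This is impossible, since $F(q_t^\circ)$ is nondecreasing during an upward sweep. □

## 4 Concluding remarks

For regular schedules, (3) characterizes the stationarity guarantee of ProxSGD over bounded diagonal gains. The bound on the ratio prevents resonance, and summability of $\epsilon_t\rho_t$ prevents the gains from turning noise into repeated ascent.

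The necessity statements concern the worst admissible gains, so a particular rule such as ADAM may tolerate more schedules. For a prescribed $\bar\tau$, we have not settled the cases $\kappa\in\{\kappa^\star,\infty\}$ in general, nor whether diagonal gains permit a ratio above $\kappa^\star$.

## A Appendix: Proof of Theorem 1

Define

$$y_t=\hat x_t-x_t,\qquad e_t=\nabla f(x_t)-\bar g_{t-1},\qquad M_t^2=\|y_t\|^2+\|e_t\|^2+\|\bar\xi_t\|^2,$$

with $\bar g_{-1}=0$. Then

$$\nabla f(x_t)-v_t=(1-\rho_t)e_t-\bar\xi_t,\qquad e_{t+1}=(1-\rho_t)e_t+\nabla f(x_{t+1})-\nabla f(x_t).\tag{16}$$

Convexity of the squared norm gives

$$\|e_{t+1}\|^2\le(1-\rho_t)\|e_t\|^2+L^2\kappa_t\epsilon_t\|y_t\|^2.\tag{17}$$

The main step is an inequality that holds on every sample path.

**Lemma 3.** *Assume $\epsilon_t\to0$ and either (R1) or (R2). There is a finite function $W(x,e)\ge U(x)$ on $\operatorname{dom}h\times\mathbb R^n$ such that $W_t=W(x_t,e_t)$ satisfies*

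$$W_{t+1}-W_t\le\epsilon_t\big(-cM_t^2+C\|\bar\xi_t\|^2\big)\tag{18}$$

*for all large $t$. At stationary points, $W(x,0)=U(x)$. If $r$ is finite and continuous on $\mathbb X$, then $W$ is continuous.*

*Proof.* Dividing $f,r,g_t,D_t$ by $L$ leaves the iterates unchanged, so assume $L=1$. We drop the index $t$ where no confusion arises. Put

$$d=\kappa_ty,\qquad u=\frac{\nabla f(x_{t+1})-\nabla f(x_t)}{\rho}.$$

Then $x_{t+1}-x_t=\rho d$, $e_{t+1}-e_t=\rho(u-e)$ and $\|u\|\le\|d\|$.

By (6), $\zeta\triangleq-v-Dy\in\partial h(\hat x)$. Set

$$p=\bar g_{t-1}+\zeta=-Dy-\rho e-\bar\xi.$$

Convexity gives $h(x_{t+1})-h(x_t)\le\epsilon(h(\hat x)-h(x_t))\le\rho\langle\zeta,d\rangle$. With the descent lemma for $f$, this yields

$$U(x_{t+1})-U(x_t)\le\rho\langle p+e,d\rangle+\tfrac12\rho^2\|d\|^2.\tag{19}$$

*Case (R1).* Take $W=U+\frac12\|e\|^2$, and choose $0<\bar\kappa<\underline\tau$ with $\kappa_t\le\bar\kappa$ eventually. By (17) and (19),

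$$\frac{W_{t+1}-W_t}{\epsilon}\le-\Big(\underline\tau-\bar\kappa-\frac\epsilon2\Big)\|y\|^2-\frac{(\|e\|-\bar\kappa\|y\|)^2}{2\bar\kappa}+\|\bar\xi\|\|y\|.$$

Young's inequality gives (18).

*Case (R2).* Here $\rho_t\to0$ and $\sqrt{\kappa/\underline\tau}-\sqrt{\kappa/\bar\tau}<1$. Choose $s>0$ so that $\alpha=s^2$ and $\beta=(s+1)^2$ satisfy

$$\alpha\bar\tau<\kappa<\beta\underline\tau.\tag{20}$$

Define

$$w=s(s+1),\qquad\theta=\frac1{1+2w},\qquad\lambda=\frac{1+\theta}2,\qquad\tau_0=\frac{2-\theta}{1+2w/\kappa}.$$

These constants satisfy

$$\alpha\beta=w^2,\qquad\alpha+\beta=1+2w,\qquad\lambda(1+2w)=1+w,\qquad\lambda+w\theta=1.\tag{21}$$

Let

$$H(x,z)=\max_{x'}\Big\{\langle z,x-x'\rangle-\frac{\tau_0}2\|x'-x\|^2-h(x')\Big\}.$$

For the maximizer $x'$, write $y'=x'-x$ and $\zeta'=-z-\tau_0y'\in\partial h(x')$. The function $H$ equals $\|z\|^2/(2\tau_0)$ minus a Moreau envelope of $h$ at $x-z/\tau_0$. It therefore has a Lipschitz gradient, with $\nabla_xH=-\zeta'$ and $\nabla_zH=-y'$. Also $h(x)+H(x,z)\ge0$, with equality when $-z\in\partial h(x)$.

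Take

$$W(x,e)=U(x)+w\tau_0\Big[h(x)+H\big(x,\nabla f(x)-(1+\theta)e\big)\Big]+\frac{\theta\lambda}2\|e\|^2.$$

Only (18) remains to be checked.

Along the run, the second argument of $H$ is $z_t=\bar g_{t-1}-\theta e_t$. Its increment is $\rho k$, where $k=(1+\theta)e-\theta u$. With $\Delta=\zeta'-\zeta$, we have $-\tau_0y'=p-\theta e+\Delta$. The vectors $d,u,k,p$ are all $O(M)$. The bracket in $W$ thus increases by at most

$$-\rho\langle\Delta,d\rangle-\rho\langle y',k\rangle+O(\rho^2M^2).$$

Together with (19), this gives

$$\frac{W_{t+1}-W_t}\rho\le Q_1+Q_2+O(\rho M^2),\tag{22}$$

where

$$Q_1=\langle p+e,d\rangle+w\langle p-\theta e,k\rangle+\theta\lambda\langle e,u-e\rangle,\qquad Q_2=w\langle\Delta,k-\tau_0d\rangle.$$

Put $j=e-wp$. We have the identity

$$Q_1=\lambda\langle d+\alpha p,d+\beta p\rangle+\frac\theta2\big(\|u\|^2-\|d\|^2\big)-\frac12\|j-d\|^2-\frac\theta2\|j-u\|^2.\tag{23}$$

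Indeed, by (21), both sides expand to $\langle p+e,d\rangle+\theta\langle u,j\rangle+\lambda(2w\langle p,e\rangle-\|e\|^2)$.

Monotonicity of $\partial h$ gives $\langle\Delta,y'-y\rangle\ge0$. Add $2w^2\tau_0$ times this quantity to $Q_2$. Since $k-2w(p-\theta e)=2j-\theta u$ and $\tau_0(1+2w/\kappa_t)\to2-\theta$, we obtain

$$\begin{aligned}Q_2&\le w\big\langle\Delta,\ 2j-\theta u-\tau_0(1+2w/\kappa_t)d\big\rangle-2w^2\|\Delta\|^2\\&\le\frac18\big\|(2-\theta)(j-d)+\theta(j-u)\big\|^2+o(1)M^2\\&\le\frac{2-\theta}4\|j-d\|^2+\frac\theta4\|j-u\|^2+o(1)M^2.\end{aligned}\tag{24}$$

The second line maximizes over $\Delta$, and the third uses convexity of the squared norm.

Combining (22)–(24) with $\|u\|\le\|d\|$ gives

$$\frac{W_{t+1}-W_t}\rho\le\lambda\langle d+\alpha p,d+\beta p\rangle-\frac\theta4\|e-wp-d\|^2+o(1)M^2.$$

Replacing $p$ by $-Dy$ costs at most $o(1)M^2+CM\|\bar\xi\|$. The first two terms then become

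$$-\lambda\,y^T(\kappa_tI-\alpha D)(\beta D-\kappa_tI)y-\frac\theta4\|e+wDy-\kappa_ty\|^2.$$

The two matrix factors commute. By (8) and (20), they are uniformly positive definite for large $t$. The last expression is therefore at most $-c(\|y\|^2+\|e\|^2)$. Young's inequality and $\rho_t\asymp\epsilon_t$ give (18). □

We now prove the theorem. Since $\hat x_t=\operatorname{prox}_h(\hat x_t-v_t-D_ty_t)$, nonexpansiveness and (16) give

$$R(x_t)\le(2+\bar\tau)\|y_t\|+\|e_t\|+\|\bar\xi_t\|.$$

Let $\Psi(x,e)=R(x)^2+\|e\|^2$ and $\Psi_t=\Psi(x_t,e_t)$. The last bound, the Lipschitz continuity of $R$, and (17) imply

$$\Psi_t\le CM_t^2,\qquad\Psi_{t+1}-\Psi_t\le C\epsilon_tM_t^2.\tag{25}$$

*Part (i).* By (9), $\sum\epsilon_t\|\bar\xi_t\|^2<\infty$ w.p.1. Since $W$ is bounded below, summing (18) gives $\sum\epsilon_tM_t^2<\infty$. By (25), $\Psi_t$ converges and $\sum\epsilon_t\Psi_t<\infty$. As $\sum\epsilon_t=\infty$, its limit is zero.

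Suppose now that $\sum\rho_t^2<\infty$. The recursion $\nu_t=(1-\rho_t)^2\nu_{t-1}+\rho_t^2$ implies $(1+\rho_t)\nu_t\le\nu_{t-1}+2\rho_t^2$. Thus $\sum\rho_t\nu_t<\infty$, and $\sum\epsilon_t\nu_t<\infty$ because $\kappa_t$ is bounded.

The $L^2$-bounded martingale $\sum\rho_i\xi_i$ converges w.p.1. Its tails $\Sigma_t=\sum_{i>t}\rho_i\xi_i$ tend to zero and satisfy

$$\bar\xi_t+\Sigma_t=(1-\rho_t)(\bar\xi_{t-1}+\Sigma_{t-1})+\rho_t\Sigma_{t-1}.$$

Since $\sum\rho_t=\infty$, we get $\bar\xi_t\to0$. By (16), $v_t-\nabla f(x_t)\to0$.

*Part (ii).* We apply a standard Sard-type argument (cf. Benaïm, 1999) to $W$. Let $\|\xi_t\|\le B$. By the Azuma–Hoeffding inequality, a coordinate of $\bar\xi_t$ exceeds $\delta$ in modulus with probability at most $2\exp(-\delta^2/(2B^2\nu_t))$. This is summable, so $\bar\xi_t\to0$ w.p.1.

The pairs $(x_t,e_t)$ stay in a compact set, and $M_t$ is bounded. Hence (18) and (25) give

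$$W_{t+1}-W_t\le-\epsilon_t\big(c\Psi_t-o(1)\big),\qquad\Psi_{t+1}-\Psi_t\le C\epsilon_t.\tag{26}$$

Suppose $W_t$ does not converge. The stationary values form a compact set with empty interior. So some nondegenerate closed interval strictly between $\liminf W_t$ and $\limsup W_t$ contains none of them. By compactness, $\Psi_t$ is bounded away from zero whenever $W_t$ lies in this interval.

For large $t$, (26) shows that $W_t$ decreases inside the interval and cannot jump over it from below. This excludes further upward crossings, a contradiction. Thus $W_t$ converges, and (26) gives $\liminf\Psi_t=0$.

Suppose finally that $\limsup\Psi_t>2\delta>0$. Then $\Psi_t$ rises from below $\delta$ to above $2\delta$ infinitely often. By (26), each late rise contains a stretch on which $\Psi_t\ge\delta$ and $\sum\epsilon_t\ge\delta/(2C)$. On each such stretch $W_t$ falls by a fixed positive amount, contradicting its convergence. Hence $\Psi_t\to0$, and (16) completes the proof. □

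## B Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The weights satisfy $\sum_i\pi_{i,t}\le1$ and

$$\sum_{k<i\le t}\pi_{i,t}=1-\prod_{k<l\le t}(1-\rho_l).$$

The weights with $i<t/2$ therefore total at most $\exp(-ct\rho_t)$. Since $b<1$, this proves the last assertion.

For $t/2\le i\le t$ we have $\pi_{i,t}\le\rho_i\le C\rho_t$. Together with the tail bound, this gives $\nu_t\le C\rho_t$ and $\sum_i\pi_{i,t}\sqrt{\rho_i}\le C\sqrt{\rho_t}$.

For large $t$, monotonicity of $\rho$ shows that the last $\lceil1/\rho_t\rceil$ weights total at least $1-\exp(-1)$. The Cauchy–Schwarz inequality gives $\nu_t\ge c\rho_t$. Adjusting the constants covers the finitely many remaining $t$. □

*Proof of Lemma 2.* Khintchine's inequality gives $\mathbb E|N_i|\ge\sqrt{\nu_i/3}$. By Lemma 1, we can choose $c_1>0$ so that $\mathbb EZ_i^\pm\le-c_1\epsilon_i\sqrt{\rho_i}$ for all $i$.

Fix a sign and write $S_{s,t}=\sum_{s\le i<t}Z_i^\pm$. Take $t$ large and $t/4\le s<t$, and put $\ell=t-s$. Flipping $\varsigma_k$ changes $S_{s,t}$ by at most

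$$B_k=C\epsilon_t\sum_{s\le i<t}\pi_{k,i}.$$

We have $\sum_kB_k\le C\ell\epsilon_t$. We also have $B_k\le C\epsilon_t$: for $k\ge t/8$ use $\pi_{k,i}\le C\rho_t(1-\rho_t)^{i-k}$ when $i\ge k$, and for $k<t/8$ use the tail bound of Lemma 1. Hence $\sum_kB_k^2\le C\ell\epsilon_t^2$.

The bounded differences inequality (McDiarmid, 1989) bounds the probability of exceeding the mean by $\Lambda$ by $\exp(-2\Lambda^2/\sum_kB_k^2)$. Since $\mathbb ES_{s,t}\le-c\ell\epsilon_t\sqrt{\rho_t}$, it follows that, for $\Lambda\ge0$,

$$\mathbb P\Big(S_{s,t}>\tfrac12\mathbb ES_{s,t}+\Lambda\Big)\le\exp\Big(-c\,\frac{(\Lambda+\ell\epsilon_t\sqrt{\rho_t})^2}{\ell\epsilon_t^2}\Big).$$

For $\Lambda=t^{-a/3}$, the right side is at most $\exp(-t^{2a/3-b/2+o(1)})$, and $2a/3-b/2\ge a/6>0$. For $\Lambda=0$ and $s\le t/2$, it is at most $\exp(-ct\rho_t)$. Both bounds are summable over the pairs $(s,t)$.

By the Borel–Cantelli lemma, w.p.1 there is $T\ge1$ such that, whenever $T\le s<t\le4s$,

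$$S_{s,t}\le t^{-a/3},\qquad\text{and}\qquad S_{s,t}\le\tfrac12\mathbb ES_{s,t}\quad\text{if also }t\ge2s.$$

Any interval $[s,t)$ with $s\ge T$ and $t\ge2s$ splits into intervals whose endpoint ratios lie in $[2,4]$. Thus $S_{s,t}\le\frac12\mathbb ES_{s,t}\le0$ for all such intervals. This bounds the supremum defining $K$ over $s\ge T$.

Finally, $\sum\epsilon_i\sqrt{\rho_i}=\infty$, so $S_{T,t}\to-\infty$. For each of the finitely many $s<T$, the sum $S_{s,t}$ is therefore positive for only finitely many $t$. Hence $K<\infty$. □
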